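# FAST GENERALIZATION BOUNDS FOR STABLE AVERAGED CLASSIFIERS

Claude

*Autonomous unpublished manuscript*

We consider binary classifiers that average many votes and may abstain. Freund, Mansour and Schapire showed that such a classifier can be made stable: at any given instance, it is unlikely to contradict a reference classifier that does not depend on the training set. If the best hypothesis in a finite class $\mathcal H$ has error $\epsilon$, they bound the error of the reference by about $2\epsilon$ and the probability of abstaining by about $5\epsilon$, with remainders that decay no faster than $m^{-1/2}$ in the sample size $m$. For any fixed $\gamma>0$, we give a deterministic algorithm for which these bounds become $\epsilon+r$ and $(2+\gamma)\epsilon+r$, where $r=O(\ln|\mathcal H|\ln(1/\delta)/m)$ at confidence $1-\delta$. For a class of VC dimension $d$, the same holds with $d\ln(em/d)$ in place of $\ln|\mathcal H|$. The examples are i.i.d. from an arbitrary distribution. The coefficients 1 and 2 cannot be lowered. For fixed $\gamma$ and $\delta\le1/16$, the order of $r$ is optimal in the worst case over finite classes and, when $\delta$ is also fixed, over VC classes.

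**1. Introduction.** A learner receives $m$ independent examples from an unknown distribution $D$ on $X\times\{-1,+1\}$ and wishes to compete with a class $\mathcal H$ whose best error is $\epsilon$. When $\epsilon>0$, it faces two difficulties. Hypotheses with nearly equal errors may disagree on many instances, so its predictions may change when the sample is redrawn. Also, it cannot tell which of these hypotheses is best. If $\mathcal H$ has VC dimension $d\ge 2$, every learner that must always predict has worst-case excess error at least of order $\sqrt{\epsilon d/m}$ for large $m$ [6].

Freund, Mansour and Schapire [7] proposed that the learner average over hypotheses and output 0, meaning "no prediction," where the average is inconclusive. Their main result is a form of stability. We call an algorithm that outputs $\hat p:X\to\{-1,0,+1\}$ *$\delta$-stable* if, for every $D$, there is a *reference classifier* $f_D:X\to\{-1,+1\}$, not depending on the sample, such that

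$$\Pr_{S\sim D^m}[\hat p(x)=-f_D(x)]\le\delta\qquad\text{for every }x\in X.$$

Stability is useful only if the reference is accurate and abstentions are rare. For finite $\mathcal H$, $0<\theta<1/2$ and $m$ large enough, the exponentially weighted average of [7] is stable, its reference has error at most $2\epsilon+O(m^{\theta-1/2}\ln m)$, and it abstains with probability at most about $5\epsilon+O(m^{\theta-1/2})$. An example in [7] shows that the factor 2 is unavoidable for that algorithm. Infinite classes are covered there only when a fixed prior gives enough mass to good hypotheses.

In this paper we remove the factor 2, replace 5 by any constant $2+\gamma>2$, and obtain remainders of order $1/m$ for finite classes and $(\ln m)/m$ for VC classes. No prior and no noise condition is needed. In particular, the reference obeys an excess error bound that no classifier computed from the sample can guarantee. The learner does not know all of $f_D$, but it can report $f_D$ outside a set of probability about $2\epsilon$.

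Later work has obtained parts of this guarantee. Pointwise-competitive selective classifiers [16, 9] agree with the best hypothesis wherever they predict, which is a stronger form of stability. However, the abstention bound of Gelbhart and El-Yaniv [9] is about $2\epsilon$ times a disagreement coefficient, and this factor can make it vacuous. The selective ensembles of Black, Leino and Fredrikson [1] are stable with respect to the majority label of a base learner. Bounding the error of that label by Markov's inequality again costs a factor of 2. Pointwise replicable learners [11] never abstain but need a shared random seed. Zhang [17] showed that they require order $d/(\delta^2\alpha^2)$ examples for excess error $\alpha$ and disagreement probability $\delta$.

The closest rates are those of Bousquet and Zhivotovskiy [3]; see also [14]. Their classifier satisfies, with probability $1-\delta$,

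$$\Pr[\text{mistake}]+\Big(\frac12-\gamma\Big)\Pr[\text{abstention}]\le\epsilon+O\Big(\frac{d\ln(m/d)+\ln(1/\delta)}{\gamma m}\Big).\tag{1}$$

This already bounds mistakes by about $\epsilon$ and abstentions by about $2\epsilon$, with a better dependence on $\gamma$ and $\delta$ than ours. It does not provide a reference classifier. Filling in the abstentions by guessing and optimizing $\gamma$ gives only the square-root rate. Our contribution is to obtain such bounds on mistakes and abstentions together with stability and a reference whose excess error has the fast rate.

The construction has three ingredients. A preliminary vote fixes the signs of the predictions. Two "vetoes," with different tolerances, then lower the confidence wherever some hypothesis comes close to outperforming those signs. Finally, we average independent copies and abstain as much as a validation sample permits. The veto adapts the specialist weights of [8, 2], with the linear update of [5] and an online-to-batch conversion [4]. Abstaining where a competing hypothesis disagrees is also the idea behind [10], and choosing a threshold by validation to keep the coefficient 1 on $\epsilon$ appears in [13].

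Section 2 defines the algorithm. Section 3 states the main theorem and analyzes the two subroutines, and Section 4 completes the proof. Section 5 compares the result with [7], and Section 6 proves the lower bounds.

**2. The algorithm.** We assume that all functions and suprema that arise are measurable, as is automatic when $X$ is countable. We write $P\phi$ for the expectation of $\phi(x,y)$ under $D$, and $\mathrm E$ for expectation over training data. Let $z_+=\max(z,0)$, $z_-=\max(-z,0)$ and $\operatorname{sign}(0)=+1$. For $u:X\to[-1,1]$ and $0\le t\le1$, put

$$\varepsilon(u)=\tfrac12P(1-yu),\qquad [u]_t=\operatorname{sign}(u)\,\mathbf 1[|u|>t].$$

For a binary classifier, $\varepsilon$ is the usual error. Let $\epsilon=\inf_{h\in\mathcal H}\varepsilon(h)$.

For $p:X\to\{-1,0,+1\}$, define $\operatorname{mis}(p)=P[p=-y]$ and $\operatorname{abst}(p)=P[p=0]$, so that $\varepsilon(p)=\operatorname{mis}(p)+\operatorname{abst}(p)/2$. A *completion* of $p$ is a binary classifier that equals $p$ wherever $p\ne0$. Filling in the zeros with the better of the two constants gives a completion with error at most $\varepsilon(p)$.

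The algorithm is given $\gamma\in(0,1]$, $\delta\in(0,1/2]$ and a number $\kappa\ge1$ such that $\mathcal H$ induces at most $e^\kappa$ labelings of any $m$ instances. With a sufficiently large absolute constant $C_1\ge16$, it sets

$$\beta=\frac1{\lceil C_1/\gamma\rceil},\quad \rho=\beta^2,\quad\Delta=\beta^3,\quad k=\Big\lceil\frac{2\ln(7/\delta)}{\Delta^2}\Big\rceil,\quad n=\Big\lfloor\frac m{8k}\Big\rfloor,\quad r_0=\frac{\kappa}{\rho^3n}.$$

If $n=0$ or $r_0>1$, it abstains everywhere. Otherwise it forms $k$ disjoint blocks of $4n$ examples and a separate validation sample $V$ of $4kn$ examples. Each block is divided into parts $S_1,\dots,S_4$ of size $n$ and produces one vote by Steps 1 and 2. Ties in empirical minimization are broken by a fixed rule.

*Step 1: the signs.* Let $\hat\epsilon$ be the least training error in $\mathcal H$ on $S_1$, and let

$$\hat b=\Big\lceil\frac{\kappa}{\rho^2(\hat\epsilon+r_0)}\Big\rceil,\qquad J=\Big\lfloor\frac n{2\hat b}\Big\rfloor.$$

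The number inside the ceiling lies between $1/(2\rho^2)$ and $\rho n$. Hence $\hat b\le2\rho n$ and $J\ge n/(4\hat b)$. Take $J$ disjoint groups of $2\hat b$ examples from $S_2$. In group $j$, compute an empirical minimizer on the first $i$ examples for each $i=\hat b+1,\dots,2\hat b$, and let $g_j$ be the average of these $\hat b$ hypotheses. Set

$$\bar g=\frac1J\sum_{j=1}^Jg_j,\qquad v=\operatorname{sign}(\bar g)\,\frac{(|\bar g|-\rho)_+}{1-\rho}.$$

*Step 2: the vetoes.* Let $G\subseteq\mathcal H$ contain one hypothesis for each labeling that $\mathcal H$ induces on the instances of $S_1$. The subroutine $\mathrm{Veto}$ takes a function $v:X\to[-1,1]$, a tolerance $0<\alpha\le1/16$ and examples $(x_t,y_t)$, $t=1,\dots,n$. It keeps a weight $w_t(h)$ for each $h\in G$ and one further weight $W_t$, all initially 1. Put $\eta=\alpha/2$ and $c(x,y)=2\alpha|v(x)|-yv(x)$. In round $t$ it defines

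$$K_t(x)=\frac{W_t}{W_t+\sum_{h\in G:\,v(x)h(x)<0}w_t(h)}$$

and updates

$$\begin{aligned}w_{t+1}(h)&=w_t(h)\big(1+\eta K_t(x_t)\mathbf 1[v(x_t)h(x_t)<0]\,c(x_t,y_t)\big),\\ W_{t+1}&=W_t\big(1-\eta(1-K_t(x_t))\,c(x_t,y_t)\big).\end{aligned}$$

It returns $\frac1n\sum_{t=1}^nK_t$, which we interpret as the fraction of $v$ to keep. The vote $u$ of the block is defined by

$$K=\mathrm{Veto}(v,\beta,S_3),\quad v'=(1-K)v,\quad K'=\mathrm{Veto}(v',\rho,S_4),\quad u=Kv+(1-\beta)K'v'.$$

Thus $u(x)$ lies between 0 and $v(x)$.

*Step 3: the prediction.* Let $\bar u$ be the average of the votes $u_1,\dots,u_k$. Let $\hat\ell$ be $\bar u$ rounded away from zero to a multiple of $\Delta$. Then $[\hat\ell]_t$ does not change as $t$ ranges over $[j\Delta,(j+1)\Delta)$. Write $\hat\varepsilon_V$ for the empirical version of $\varepsilon$ on $V$, and $\hat\epsilon_V$ for its minimum over $\mathcal H$. A threshold $t\in[0,1)$ *passes* if

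$$\hat\varepsilon_V([\hat\ell]_t)\le\hat\epsilon_V+\frac\gamma4(\hat\epsilon_V+r_0).\tag{2}$$

Let $\hat\tau$ be the largest multiple of $\Delta$ that passes, or 1 if none does. The output is $\hat p=[\hat\ell]_{\hat\tau}$.

**3. Analysis of the algorithm.** Our main result is the following.

THEOREM 1. *There is an absolute constant $C_0$ with the following property. Let $\mathcal H,\kappa,\gamma,\delta$ be as in Section 2, and put*

$$r=\frac{C_0\,\kappa\ln(1/\delta)}{\gamma^{13}\,m}.$$

*For every distribution $D$ there is a classifier $f_D:X\to\{-1,+1\}$, not depending on the sample, such that:*

(a) *for every $x\in X$, $\Pr_{S\sim D^m}[\hat p(x)=-f_D(x)]\le\delta$;*

(b) *$\varepsilon(f_D)\le\epsilon+r$;*

(c) *with probability at least $1-\delta$, the output $\hat p$ has a completion with error at most $\epsilon+r$, and*

$$\operatorname{mis}(\hat p)\le\epsilon+r,\qquad 2\operatorname{mis}(\hat p)+\operatorname{abst}(\hat p)\le(2+\gamma)\epsilon+r.$$

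If $n=0$ or $r_0>1$, then $m\le16k\kappa/\beta^6$. In that case $r\ge1$ for large $C_0$, and the theorem is trivial. We therefore assume $r_0\le1$. Then $n\ge m/(16k)$, so taking $C_0$ large makes $r$ exceed any given absolute multiple of $r_0/\beta$.

Let $\bar\epsilon=\epsilon+r_0$. The letter $C$ denotes absolute constants that may change from line to line and do not depend on $C_1$. For a random variable $Z$ and a number $a>0$, we write $Z\preceq a$ if $\mathrm E\exp(Z_+/(Ca))\le2$. Convexity and Jensen's inequality give three rules:

- If $Z\preceq a$, then $\mathrm EZ_+\le Ca$.
- If $Z\preceq a$ and $Z'\preceq a'$, then $Z+Z'\preceq a+a'$.
- If $\lambda>0$ and $\mathrm Ee^{\lambda Z}\le e^{C\kappa}$, then $Z\preceq\kappa/\lambda$.

We use a version of the relative deviation bounds of Vapnik and Chervonenkis [15], proved in the Appendix.

LEMMA 1. *Let $\mathcal F$ be a class of $[0,1]$-valued functions with at most $N$ restrictions to any $2b$ examples. Let $P_b$ denote the average over $b$ independent examples, and let $0<\alpha\le1/16$. There is a random variable $\xi\ge0$ with $\mathrm Ee^{2\alpha b\xi}\le1+2N$ such that, for all $\phi\in\mathcal F$,*

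$$P\phi\le(1+3\alpha)P_b\phi+2\xi,\qquad P_b\phi\le(1+3\alpha)P\phi+2\xi.$$

Apply this to the losses of $\mathcal H$ on $b\le m/2$ examples. An empirical minimizer $g$, with training error $\hat\varepsilon(g)$, then satisfies

$$\varepsilon(g)\le(1+7\alpha)\epsilon+5\xi,\qquad|\hat\varepsilon(g)-\epsilon|\le3\alpha\epsilon+2\xi,\qquad\mathrm Ee^{2\alpha b\xi}\le e^{2\kappa}.\tag{3}$$

The next lemma shows that Step 1 loses only a small fraction of $\bar\epsilon$ in accuracy, while its signs are fixed up to a weight of order $r_0$. The reason is that a larger $\epsilon$ permits smaller groups, and hence more of them.

LEMMA 2. *The function $v$ of Step 1 satisfies $\varepsilon(v)-\epsilon\preceq\rho\bar\epsilon$. Moreover, there is a nonrandom $s:X\to\{-1,+1\}$ with $\mathrm E\,P(sv)_-\le Cr_0$.*

PROOF. By (3) with $\alpha=\rho/96$,

$$|\hat\epsilon-\epsilon|\le\rho\epsilon/32+Z,\qquad 0\le Z\preceq\kappa/(\rho n)=\rho^2r_0.\tag{4}$$

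Let $g^{(b)}$ be the function computed from a group of size $2b\le m/2$, and let $\mu_b(x)=\mathrm Eg^{(b)}(x)$. Apply (3) with $\alpha=\rho$ to each of the $b$ minimizers in $g^{(b)}$. Since $\varepsilon$ is affine and the exponential is convex,

$$\mathrm E\exp\Big(\frac{2\rho b}5\Big[\varepsilon(g^{(b)})-(1+7\rho)\epsilon-\frac{5\kappa}{\rho b}\Big]\Big)\le1.\tag{5}$$

Given $S_1$, the $J$ groups are independent. We have $\hat bJ\ge n/4$ and $\kappa/(\rho\hat b)\le\rho(\hat\epsilon+r_0)$. Multiplying (5) over the groups and using Jensen's inequality, we get

$$\mathrm E\exp\Big(\frac{\rho n}{10}\big[\varepsilon(\bar g)-(1+7\rho)\epsilon-5\rho(\hat\epsilon+r_0)\big]\Big)\le1.$$

With (4), this gives $\varepsilon(\bar g)-\epsilon\preceq\rho\bar\epsilon$. The first claim follows from the pointwise inequality $1-yv\le(1-y\bar g)/(1-\rho)$.

For the second claim, put $b^*=\lceil\kappa/(\rho^2\bar\epsilon)\rceil$ and $s=\operatorname{sign}(\mu_{b^*})$. Jensen's inequality applied to (5) gives

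$$\varepsilon(\mu_{b^*})\le2\bar\epsilon,\qquad\varepsilon(\mu_{\hat b})\le2(\bar\epsilon+\hat\epsilon).\tag{6}$$

For $b\le b'$, the uniform distributions on $\{b+1,\dots,2b\}$ and $\{b'+1,\dots,2b'\}$ are within $2(1-b/b')$ in total variation. Hence $|\mu_b-\mu_{b'}|\le4(1-b/b')$ everywhere. The numbers rounded to obtain $\hat b$ and $b^*$ are at least $1/(2\rho^2)$, so

$$|\mu_{\hat b}-\mu_{b^*}|\le4|\hat\epsilon-\epsilon|/\bar\epsilon+8\rho^2.$$

Suppose first that $|\hat\epsilon-\epsilon|\le\rho\bar\epsilon/16$. The last bound is then at most $\rho/2$, so $s\mu_{\hat b}\ge-\rho/2$ and

$$(sv)_-\le2\big(|\bar g-\mu_{\hat b}|-\rho/2\big)_+\le(\bar g-\mu_{\hat b})^2/\rho.$$

Given $S_1$, the variable $\bar g(x)$ has mean $\mu_{\hat b}(x)$ and variance at most $(1-\mu_{\hat b}(x)^2)/J\le2(1-y\mu_{\hat b}(x))/J$, for either $y$. Therefore

$$\mathrm E[P(sv)_-\mid S_1]\le\frac{4\varepsilon(\mu_{\hat b})}{\rho J}\le\frac{C\bar\epsilon\,\hat b}{\rho n}\le Cr_0.$$

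Suppose instead that $|\hat\epsilon-\epsilon|>\rho\bar\epsilon/16$. Then (4) gives $Z\ge\rho\bar\epsilon/32$ and $\bar\epsilon+\hat\epsilon\le CZ/\rho$. Wherever $sv<0$, either $s\neq y$ or $y\bar g<0$. Thus $(sv)_-\le(1-y\mu_{b^*})+(1-y\bar g)$, and (6) yields $\mathrm E[P(sv)_-\mid S_1]\le CZ/\rho$. Since $\mathrm EZ\le C\rho^2r_0$, the claim follows. □

The veto has two properties. A given hypothesis gains little by contradicting the part of $v$ that is kept, even with a bonus of $\alpha$ for doing so. The part that is discarded has little advantage over guessing.

LEMMA 3. *Fix $v:X\to[-1,1]$, a set $G$ of at most $e^\kappa$ hypotheses, $h\in G$ and $0<\alpha\le1/16$. If $K$ is the output of $\mathrm{Veto}$ on $n$ independent examples, then*

$$P[K\,(vh)_-(yh+\alpha)]\preceq\frac\kappa{\alpha n},\tag{7}$$

$$P[(1-K)yv]-8\alpha P(yv)_-\preceq\frac\kappa{\alpha n}.\tag{8}$$

PROOF. Since $|c|\le\frac98|v|$ and $\eta\le1/32$, all weights stay positive. By the definition of $K_t$, the change in $W_t$ cancels the total change in the $w_t(h)$. Thus every weight is at most $|G|+1$.

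Follow one weight. In round $t$ it is multiplied by $1+z_t$, where $z_t=\eta\phi_t(x_t)c(x_t,y_t)$. Here $\phi_t=K_t\mathbf 1[vh<0]$ for the weight of $h$, and $\phi_t=-(1-K_t)$ for $W$. We have

$$\frac1{1+z_t}=1-z_t+\frac{z_t^2}{1+z_t}\le1-z_t+2\eta^2|\phi_t(x_t)v(x_t)|.$$

Given the past, the expectation of the right side is at most $\exp(-\eta P[\phi_tc-\alpha|\phi_tv|])$. It follows that $\exp(\eta\sum_tP[\phi_tc-\alpha|\phi_tv|])$, divided by the final weight, has expectation at most 1. Hence

$$\mathrm E\exp\Big(\eta\sum_{t=1}^nP[\phi_tc-\alpha|\phi_tv|]\Big)\le|G|+1.$$

For the weight of $h$, the sum equals $nP[K(vh)_-(yh+\alpha)]$, which proves (7). For $W$, it equals $nP[(1-K)(yv-3\alpha|v|)]$. Since $|v|=yv+2(yv)_-$, this is at least $n(1-3\alpha)$ times the left side of (8). □

**4. Performance relative to the best hypothesis.** Fix $h^*\in\mathcal H$ with $\varepsilon(h^*)\le\epsilon+r_0$, and let $s$ be as in Lemma 2. We need a certificate that the confident predictions of a vote have a good completion, and the certificate must survive averaging. For $u:X\to[-1,1]$, define

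$$\Gamma(u)=P\Big[\mathbf 1[s\ne h^*]\big((su)_+\,yh^*+(su-1+\beta)_+\big)+2(su)_-\Big].$$

The functions $z\mapsto\pm z_++2z_-$ are convex, so the integrand is convex in $u(x)$.

LEMMA 4. *For every $u:X\to[-1,1]$, the classifier $[u]_{1-\beta/2}$ has a completion with error at most $\varepsilon(h^*)+\Gamma(u)$.*

PROOF. Let $\phi=\mathbf 1[uh^*<0]$ where $|u|>1-\beta/2$, and let $\phi=\mathbf 1[s\ne h^*](su)_+$ elsewhere. For each $t\in(0,1)$, reversing $h^*$ on $\{\phi>t\}$ gives a completion. The average error of these completions over $t$ is $\varepsilon(h^*)+P[\phi\,yh^*]$. It is enough to show that $\phi\,yh^*$ is at most the integrand of $\Gamma$.

This is immediate where $|u|\le1-\beta/2$. Where $su>1-\beta/2$, we have $\phi=\mathbf 1[s\ne h^*]$ and

$$yh^*\le su\,yh^*+(1-su)\le su\,yh^*+(su-1+\beta).$$

Where $su<-(1-\beta/2)$, we have $\phi\,yh^*\le1\le2(su)_-$. □

The next lemma is the reason for using two vetoes. They certify all predictions whose confidence is within order $\beta$ of 1, while increasing the error by only order $\beta^2\bar\epsilon$.

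LEMMA 5. *The vote $u$ of a block satisfies $\varepsilon(u)-\epsilon\preceq\rho\bar\epsilon$ and $\mathrm E[\Gamma(u)_+]\le Cr_0$.*

PROOF. We apply Lemma 3 to each veto conditionally on the earlier parts of the block. We have

$$v-u=\beta(1-K)v+(1-\beta)(1-K')v'$$

and $(yv')_-\le(yv)_-\le(1-yv)/2$. Two applications of (8) give $\varepsilon(u)-(1+8\rho)\varepsilon(v)\preceq\kappa/(\rho n)$. The first claim now follows from Lemma 2.

For a hypothesis $h$, let

$$B(h)=P\big[(uh)_-\,yh+((uh)_--1+\beta)_+\big].$$

By the definition of $u$,

$$(uh)_-=K(vh)_-+(1-\beta)K'(v'h)_-\le1-\beta+\beta K(vh)_-.$$

Consequently,

$$B(h)\le P[K(vh)_-(yh+\beta)]+(1-\beta)P[K'(v'h)_-(yh+\rho)].$$

Let $h'\in G$ agree with $h^*$ on the instances of $S_1$. It depends only on $S_1$, so (7) gives $\mathrm E[B(h')_+]\le C\kappa/(\rho n)$. Lemma 1, applied to the functions $\mathbf 1[h\ne h^*]$ with $\alpha=1/16$, gives $\mathrm E\,P[h'\ne h^*]\le C\kappa/n$. Since $B(h^*)\le B(h')+3P[h'\ne h^*]$, we obtain $\mathrm E[B(h^*)_+]\le Cr_0$.

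Where $s\ne h^*$, we have $(uh^*)_-=(su)_+$. Where $s=h^*$, the integrand of $B(h^*)$ is at least $-(su)_-$. Therefore

$$\Gamma(u)\le B(h^*)+3P(su)_-\le B(h^*)+3P(sv)_-,$$

and Lemma 2 finishes the proof. □

PROOF OF THEOREM 1. Let $\ell(x)=\mathrm Eu_1(x)$. By Lemma 5 and convexity,

$$\varepsilon(\ell)\le\epsilon+C\rho\bar\epsilon,\qquad\Gamma(\ell)\le Cr_0.$$

*The reference.* Let $T=\{t\in[0,1-\beta/2]:\varepsilon([\ell]_t)\le\epsilon\}$. If $T$ is nonempty, put $\tau=\inf T$, choose $t_0\in T$ with $t_0\le\tau+\Delta$, and let $f_D$ be a completion of $[\ell]_{t_0}$ with error at most $\epsilon$. If $T$ is empty, put $\tau=1-\beta/2$ and obtain $f_D$ by applying Lemma 4 to $\ell$. In both cases $\varepsilon(f_D)\le\epsilon+Cr_0$, which proves (b). Also,

$$f_D=\operatorname{sign}(\ell)\ \text{ on }\{|\ell|>\tau+\Delta\},\qquad\varepsilon([\ell]_t)>\epsilon\ \text{ for }0\le t<\tau.\tag{9}$$

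*Four likely events.* Put $\delta_0=e^{-k\Delta^2/2}\le\delta/7$.

First, the votes are independent, so Lemma 5 and the exponential Markov inequality give $\varepsilon(\bar u)\le\epsilon+C\rho\bar\epsilon$ except with probability $2^ke^{-2k}\le\delta_0$. Rounding increases $1-y\bar u$ only where it exceeds 1, and then by at most $\Delta$. On this event, therefore,

$$\varepsilon(\hat\ell)\le(1+\Delta)\varepsilon(\bar u)\le\epsilon+C\rho\bar\epsilon.\tag{10}$$

Second, let $R=\{(x,y):y\ell(x)<1-\beta/2\}$. Markov's inequality gives $P(R)\le4\varepsilon(\ell)/\beta\le C\bar\epsilon/\beta$. By Hoeffding's lemma, for every $x$ and $\lambda>0$,

$$\mathrm Ee^{\lambda|\bar u(x)-\ell(x)|}\le2e^{\lambda^2/(2k)}.\tag{11}$$

If $P(R)>0$, Jensen's inequality gives the same bound with $|\bar u(x)-\ell(x)|$ replaced by its conditional mean on $R$. Taking $\lambda=k\Delta$, we get $P[|\bar u-\ell|\mathbf 1_R]\le\Delta P(R)$ except with probability $2\delta_0$. On this event,

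$$P[|\hat\ell-\ell|\mathbf 1_R]\le2\Delta P(R)\le C\rho\bar\epsilon.\tag{12}$$

Third, condition on the blocks. Apply Lemma 1 on $V$, with $\alpha=\beta$, to the losses of $\mathcal H$ and of the at most $1/\Delta$ classifiers $[\hat\ell]_t$, $0\le t<1$. Except with probability $e^{-k}\le\delta_0$,

$$\xi\le\frac{\ln(1+2e^\kappa+2/\Delta)+k}{8\beta kn}\le\frac{C\kappa}{\beta n}\le C\beta\bar\epsilon.$$

The right side of (2) is then within $C\beta\bar\epsilon$ of $\epsilon+\gamma\bar\epsilon/4$. Since $\beta\le\gamma/C_1$ and $C_1$ is large, for every $t\in[0,1)$,

$$\varepsilon([\hat\ell]_t)\le\epsilon+\frac{\gamma\bar\epsilon}8\ \Longrightarrow\ t\text{ passes}\ \Longrightarrow\ \varepsilon([\hat\ell]_t)\le\epsilon+\frac{\gamma\bar\epsilon}2.\tag{13}$$

Fourth, write the second bound of Lemma 5 as $\mathrm E[\Gamma(u)_+]\le C_2r_0$, and call $u_i$ *bad* if $\Gamma(u_i)>32C_2r_0/\beta$. Each vote is bad with probability at most $\beta/32$. By Hoeffding's inequality, at most $\beta k/16$ votes are bad, except with probability $e^{-k\beta^2/512}\le\delta_0$.

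All four events hold with probability at least $1-5\delta_0$. We assume them below.

*Stability.* For $u:X\to[-1,1]$ and $0\le a\le1$,

$$\int_0^a\varepsilon([u]_t)\,dt=P\Lambda_a(yu),\qquad\Lambda_a(z)=\tfrac12\big(a-\max(-a,\min(z,a))\big).$$

For $a=1$ the integral is $\varepsilon(u)$. The function $\Lambda_\tau$ is nonnegative, is $\frac12$-Lipschitz and vanishes on $[\tau,1]$. In particular, $\Lambda_\tau(y\ell)=0$ outside $R$. By (9) and (12),

$$\int_0^\tau\varepsilon([\hat\ell]_t)\,dt\ge P\Lambda_\tau(y\ell)-\tfrac12P[|\hat\ell-\ell|\mathbf 1_R]\ge\tau\epsilon-C\rho\bar\epsilon.$$

Subtracting this from (10) gives

$$\int_\tau^1\varepsilon([\hat\ell]_t)\,dt\le(1-\tau)\epsilon+C\rho\bar\epsilon.$$

The integrand is nonnegative, and $1-\tau-4\Delta\ge\beta/4$. Thus some $t\in[\tau+4\Delta,1)$ satisfies

$$\varepsilon([\hat\ell]_t)\le\epsilon+\frac{4\Delta\epsilon+C\rho\bar\epsilon}{1-\tau-4\Delta}\le\epsilon+C\beta\bar\epsilon.$$

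By (13), this $t$ passes. Hence $\hat\tau$ passes and $\hat\tau\ge\tau+3\Delta$.

Now fix $x$. By (11), $|\hat\ell(x)-\ell(x)|\le2\Delta$ outside an event of probability $2\delta_0$. If this holds and $\hat p(x)\ne0$, then $|\ell(x)|>\tau+\Delta$ and $\hat p(x)=\operatorname{sign}(\ell(x))=f_D(x)$. The total failure probability is at most $7\delta_0\le\delta$, which proves (a).

*Abstentions and mistakes.* Since $\hat\tau$ passes, (13) gives

$$2\operatorname{mis}(\hat p)+\operatorname{abst}(\hat p)=2\varepsilon(\hat p)\le(2+\gamma)\epsilon+r_0.$$

Every mistake of $\hat p$ is a mistake of each of its completions, so it remains to find a good completion.

Suppose that $\hat\tau<1-\beta/8$. Every $t\in[\hat\tau+\Delta,1)$ fails, and this interval has length at least $\beta/16$. By (10) and (13), for large $C_1$,

$$\int_0^{\hat\tau+\Delta}\big(\varepsilon([\hat\ell]_t)-\epsilon\big)\,dt\le C\beta^2\bar\epsilon-\frac{\gamma\beta\bar\epsilon}{128}<0.$$

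So $\varepsilon([\hat\ell]_t)<\epsilon$ for some $t<\hat\tau+\Delta$. This classifier makes every prediction that $\hat p$ makes, and it has a completion with error below $\epsilon$.

Suppose instead that $\hat\tau\ge1-\beta/8$. Let $\tilde u$ be the average of the votes that are not bad. Convexity gives $\Gamma(\tilde u)\le Cr_0/\beta$, and $|\tilde u-\hat\ell|\le\beta/8+\Delta$ everywhere. Thus $[\tilde u]_{1-\beta/2}$ makes every prediction that $\hat p$ makes. Lemma 4 gives a completion with error at most $\epsilon+Cr_0/\beta\le\epsilon+r$. This proves (c). □

**5. Discussion.** To compare Theorem 1 with [7], we restate it for a random test instance.

COROLLARY 1. *Fix $\gamma\in(0,1]$ and let $0<\delta\le1/2$. Put $M=\ln|\mathcal H|$ if $2\le|\mathcal H|<\infty$, or $M=d\ln(em/d)$ if $\mathcal H$ has VC dimension $1\le d\le m$. There are a deterministic algorithm and a number $r=O_\gamma(M\ln(1/\delta)/m)$ such that every $D$ has a reference with $\varepsilon(f_D)\le\epsilon+r$ and, with probability at least $1-\delta$,*

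$$P[\hat p=-f_D]\le\delta,\qquad\operatorname{mis}(\hat p)\le\epsilon+r,\qquad\operatorname{abst}(\hat p)\le(2+\gamma)\epsilon+r.$$

PROOF. We may take $\kappa=\max(1,M)$, using Sauer's lemma in the VC case. Apply Theorem 1 with $\delta^2/2$ in place of $\delta$. By (a) and Markov's inequality, the first bound fails with probability at most $\delta/2$. □

The mistake bound of [7] does not involve $|\mathcal H|$, whereas ours does. However, the accompanying abstention bound, in Corollary 1 of [7], requires

$$m^\theta\ge8\sqrt{\ln(\sqrt2/\delta)}\,\ln(8|\mathcal H|).$$

In that range our remainder is $O_\gamma(m^{2\theta-1})$. This is also free of $|\mathcal H|$, and it is the square of their $m^{\theta-1/2}$.

The completion in Theorem 1(c) makes precise the idea that abstention locates overfitting. The best completion uses the Bayes rule wherever $\hat p=0$. So if the abstentions are referred to an expert who knows that rule, the combined system has error at most $\epsilon+r$, and the expert sees at most a $(2+\gamma)\epsilon+r$ fraction of the instances.

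**6. Lower bounds.** The coefficient 1 in Theorem 1(b) cannot be lowered, since $\mathcal H$ may contain the Bayes rule. We next show that the coefficient 2 is also necessary, and that stability forces $\ln(1/\delta)$ to multiply the dimension, in contrast with (1). Both theorems in this section allow randomized algorithms, with probabilities taken over their coins as well as the sample.

THEOREM 2. *Suppose that $\mathcal H$ shatters $d\ge2$ points, and consider a $\delta$-stable algorithm with $\delta\le1/16$.*

(i) *Let $0<a\le1/2$, and suppose that $\varepsilon(f_D)<2a$ whenever $\epsilon=0$. Then for some $D$ with $\epsilon\le a$, we have $\operatorname{abst}(\hat p)\ge2a$ with probability at least $1-2\delta$.*

(ii) *For some $D$ with $\epsilon=0$, with probability at least $1/7$,*

$$\operatorname{mis}(\hat p)+\operatorname{abst}(\hat p)\ge\frac18\min\Big\{1,\frac{(d-1)\log_2(1/\delta)}{4m}\Big\}.$$

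PROOF. Let $x_0,\dots,x_{d-1}$ be shattered.

For (i), let $D_t$ give mass $1-2a$ to $x_0$, with label $+1$, and mass $2a$ to $x_1$, whose label is $+1$ with probability $t$. Then $\epsilon\le a$ for all $t\in[0,1]$. The probabilities $\pi_\pm(t)$ that $\hat p(x_1)=\pm1$ are polynomials in $t$. By stability, the closed sets $\{\pi_+\le\delta\}$ and $\{\pi_-\le\delta\}$ cover $[0,1]$. By the assumption on $f_D$, the first contains 0 and the second contains 1. They therefore meet, and at a common point $\hat p(x_1)=0$ with probability at least $1-2\delta$.

For (ii), let $w=\min\{1/(d-1),\log_2(1/\delta)/(4m)\}$. For $\sigma\in\{-1,+1\}^{d-1}$, let $D_\sigma$ give mass $w$ to each $(x_i,\sigma_i)$, $i\ge1$, and the remaining mass to $(x_0,+1)$. Fix $i$ and the other coordinates of $\sigma$, and let $D'$ be the same distribution with a fair random label at $x_i$.

Take $\sigma_i=-f_{D'}(x_i)$. The event $\hat p(x_i)=\sigma_i$ has probability at most $\delta$ under $D'$. The relative entropy of $D_\sigma^m$ with respect to $D'^m$ is $mw\ln2$. By the data-processing inequality, the probability $\pi$ of this event under $D_\sigma$ satisfies

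$$\pi\ln(1/\delta)\le(mw+1)\ln2.$$

Hence $\pi\le1/2$. For uniformly random $\sigma$, each $x_i$ is thus mislabeled or left unlabeled with probability at least $1/4$. For some $\sigma$, the expected fraction of such points among $x_1,\dots,x_{d-1}$ is at least $1/4$. That fraction is then at least $1/8$ with probability at least $1/7$. □

For the class of all functions on $d$ points, part (ii) matches the order $\ln|\mathcal H|\ln(1/\delta)/m$ in Theorem 1(c). The last theorem concerns the remainder in Theorem 1(b). It shows that the factor $\ln(m/d)$ is needed for VC classes. A related logarithm occurs in the bounded-noise lower bounds of Massart and Nédélec [12].

THEOREM 3. *There are absolute constants $c,C>0$ such that, for $d\ge1$ and $m\ge Cd$, some class $\mathcal H$ with VC dimension at most $2d$ and $\ln|\mathcal H|\le Cd\ln(m/d)$ has the following property. If a $(1/16)$-stable algorithm satisfies $\mathrm E[\operatorname{mis}(\hat p)+\operatorname{abst}(\hat p)]\le1/4$ whenever $\epsilon\le1/16$, then for some $D$,*

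$$\varepsilon(f_D)\ge\epsilon+c\,\frac{d\ln(m/d)}m.$$

The assumption follows from Theorem 1(c) when $\gamma\le1/2$, $\delta\le1/16$ and $r\le1/32$.

PROOF. Put $t=m/d$ and choose a prime $q$ between $60t/\ln t$ and $120t/\ln t$. For large $t$ we have $q\ln q\ge30t$. Let $X$ consist of $d$ copies of the plane $\mathbb F_q^2$. A hypothesis chooses, in each copy, either nothing or one of the $q^2$ nonvertical lines. It equals $-1$ exactly on the chosen lines. No three points in one copy are shattered, and $|\mathcal H|=(q^2+1)^d$.

Under $D_h$, let $x$ be uniform. Let $y=-1$ always where $h(x)=-1$, and with probability $1/16$ elsewhere. Then $h$ is the Bayes rule and $\epsilon\le1/16$.

Fix a point $x$ and the choices in the other $d-1$ copies, and call these data $\omega$. Let $h_0$ choose nothing in the copy of $x$, and let $h_L$ choose the line $L$. Say that $\omega$ is *detected* if $f_{D_{h_L}}(x)=-1$ for at least half of the $q$ nonvertical lines $L$ through $x$.

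Suppose that $\omega$ is detected, and let $Q$ be the uniform mixture of $D_{h_L}^m$ over the lines $L$ through $x$ with $f_{D_{h_L}}(x)=-1$. Under $Q$, stability gives $\Pr[\hat p(x)=+1]\le1/16$. The density of $D_{h_L}$ with respect to $D_{h_0}$ is $16\cdot\mathbf 1[y=-1]$ on $L$ and 1 elsewhere. The product of the densities for $L$ and $L'$ has mean $1+15|L\cap L'|/(dq^2)$. Hence

$$1+\chi^2(Q\,\|\,D_{h_0}^m)\le\frac2q\Big(1+\frac{15}{dq}\Big)^m+\Big(1+\frac{15}{dq^2}\Big)^m\le2q^{-1/2}+q^{1/(2q)}.$$

For large $q$, the total variation distance is therefore at most $1/16$. So $\Pr[\hat p(x)=+1]\le1/8$ under $D_{h_0}$.

Now draw $x$ uniformly and, independently, draw $h$ by choosing in each copy nothing with probability $1/2$ and a uniform nonvertical line otherwise. The assumption on the algorithm gives

$$\frac14\ge\frac12\cdot\frac{15}{16}\cdot\frac78\,\Pr[\omega\text{ is detected}].$$

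Thus $\omega$ is undetected with probability at least $1/3$. Given an undetected $\omega$, the probability that $h(x)=-1$ and $f_{D_h}(x)=+1$ is at least $\frac12\cdot\frac{q/2}{q^2}=\frac1{4q}$. At such a point the conditional excess error is 1, and elsewhere it is nonnegative. The average excess error of $f_{D_h}$ is therefore at least $1/(12q)\ge\ln t/(1440t)$. □

**7. Conclusions.** The factor 2 in the error of the reference classifier in [7], and the square-root remainders, belong to that particular average. Stability does not require them. It does require, in the worst case, abstaining on a set of probability $2\epsilon$ and multiplying the dimension by $\ln(1/\delta)$. At essentially this cost, a deterministic learner can be stable with respect to a classifier whose error exceeds $\epsilon$ by order $1/m$ for finite classes and $(\ln m)/m$ for VC classes.

**8. Future research.** Three questions remain open here.

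1. We have not optimized the factor $\gamma^{-13}$, and our lower bounds do not address it. The best remainder for abstention with coefficient exactly 2 is undetermined.

2. For VC classes, our upper bound has the product $d\ln(m/d)\ln(1/\delta)$. The lower bounds give only $d\ln(m/d)$ and $d\ln(1/\delta)$ separately. They match the upper bound for fixed $\delta$, but not when both logarithms grow.

3. The veto keeps a weight for every labeling of a sample, so the algorithm is not efficient in general. It would be useful to implement it with polynomially many calls to an empirical minimizer.

## APPENDIX: PROOF OF LEMMA 1

For $\sigma\in\{-1,+1\}$, let

$$\xi_\sigma=\sup_{\phi\in\mathcal F}\big[\sigma(P\phi-P_b\phi)-\alpha(P\phi+P_b\phi)\big].$$

Draw a second, independent sample of size $b$, and write $\phi_i,\phi_i'$ for the values of $\phi$ on the two samples. Jensen's inequality gives

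$$\mathrm Ee^{2\alpha b\xi_\sigma}\le\mathrm E\sup_\phi\exp\Big(\sum_{i=1}^b\big[2\alpha\sigma(\phi_i'-\phi_i)-2\alpha^2(\phi_i'+\phi_i)\big]\Big).$$

Exchange the two $i$th examples with probability $1/2$, independently for each $i$. This preserves their joint distribution. Given the $2b$ examples, bound the supremum by a sum over at most $N$ restrictions. The expectation of each term over the exchanges is

$$\prod_{i=1}^b\cosh\big(2\alpha(\phi_i'-\phi_i)\big)\,e^{-2\alpha^2(\phi_i'+\phi_i)}\le1,$$

because $\cosh z\le e^{z^2/2}$ and $(\phi_i'-\phi_i)^2\le\phi_i'+\phi_i$. Thus $\xi=\max(0,\xi_{-1},\xi_{+1})$ satisfies $\mathrm Ee^{2\alpha b\xi}\le1+2N$. The two inequalities of the lemma follow by rearranging $|P\phi-P_b\phi|\le\alpha(P\phi+P_b\phi)+\xi$. □
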